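# A Short Proof of the Optimal Model-Free Sample Complexity for Average-Reward MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning an $\epsilon$-optimal policy in a weakly communicating Markov decision process with $S$ states and $A$ actions. The learner has a generative model, $\widetilde O(SA)$ working space, and no bound on $H=\max\{1,\mathrm{sp}(h^\star)\}$. Anonymous (2026) solve this problem with $\widetilde O(SAH/\epsilon^2+S^{14/3}A^{4/3}H^{4/3}/\epsilon^{4/3})$ samples, and Chen, Lu & Zhang (2026) remove the second term. We give a short, elementary proof of the stronger bound $\widetilde O(SAH/\epsilon^2)$, with sampled rewards and almost-sure termination.

The proof has two ingredients: (i) a sampled cost-shaping step whose output lies between two exactly shaped tables; and (ii) a recursion that doubles the range of a potential by calling itself before and after one such step.

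## 1 Introduction

A Markov decision process (MDP) has $S^2A$ transition probabilities, while a table of action values has only $SA$ entries. Model-free learning aims to work within the smaller amount of memory without paying for it in samples. For average reward, the benchmark is the lower bound $\widetilde\Omega(SAH/\epsilon^2)$ of Wang et al. (2022), which model-based methods attain (Zurek & Chen, 2024; 2025).

Anonymous (2026, Theorem 4.1) reach this benchmark as $\epsilon\to0$, in $\widetilde O(SA)$ space and without knowing $H$. Their proof combines anchored value iteration, a discounted reduction, reproducible rounding of transition rows, an interior-point method and a small-space linear solver. Chen, Lu & Zhang (2026) reach it for every $\epsilon\in(0,1)$, using a sequence of discounted problems, each solved in epochs of multiscale value iteration. We ask how much of this machinery the theorem needs.

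**Table 1:** Sample bounds in $\widetilde O(SA)$ space, up to logarithmic factors. The condition number $\kappa$ is not bounded in terms of $H$.

| Method | Samples | Needs $H$ |
|---|---|---|
| Zhang & Xie (2023) | $SAH^2/\epsilon^2+S^2AH/\epsilon$ | Yes |
| Lee et al. (2025) | $SAH^2/\epsilon^2$ | No |
| Anonymous (2026) | $SAH/\epsilon^2+S^{14/3}A^{4/3}H^{4/3}/\epsilon^{4/3}$ | No |
| Zurek & Chen (2026b) | $SAH/\epsilon^2+SA\kappa^2/\epsilon$ | No |
| Chen, Lu & Zhang (2026) | $SAH/\epsilon^2$ | No |
| Theorem 4.1 below | $SAH/\epsilon^2$ | No |

**Our contribution.** We establish every guarantee in Theorem 4.1 of Anonymous (2026), without the second term, by replacing their algorithm with a simpler one. The improved rate is due to Chen, Lu & Zhang (2026); our contribution is the proof. Its only external inputs are the Bellman optimality equation and the inequalities of Markov and Hoeffding. There are two main steps.

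**Shaping with samples.** Shaping a cost table by a potential $f$ adds $f(s)-P_{s,a}f$ to each entry and preserves all average costs. When $f$ has range $B$, estimating every entry accurately can take order $B^2$ samples per pair. Order $B$ samples suffice to place the estimate between two exactly shaped tables, at the price of multiplying the cost by a factor close to one (Lemma 4.2).

**Doubling the range.** We compare the optimal gain with a threshold using a potential of bounded range. To obtain range $2B$, we solve the problem with range $B$, shape the costs by the answer, and solve it with range $B$ again. The second call treats the sampled table as exact input. Each sampling error is therefore handled once, where it is made, and one induction proves both the value and the policy guarantee (Lemma 4.3).

### 1.1 Related work

**The closest proof.** Several ideas used here appear in Chen, Lu & Zhang (2026). They move values slowly, estimate increments over dyadic blocks with batches proportional to block length, and control variance through a Bellman inequality preserved by optimism. They also extract a policy from a pointwise maximum of corrected values. Unrolling our recursion gives the same dyadic pattern, and our merge step is a two-term version of their maximum.

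The difference is that our invariant is closed under doubling. This removes the following parts of their argument:

- the discounted problems and the conversion back to average reward;
- the error-halving epochs and their reference estimates;
- the empirical Bernstein bounds and the variance sums along trajectories;
- the unrolled error recursion, and the control of the accumulated error and its variation over iterations.

The one component we add is a bisection on the gain.

**Simulator-based methods.** Monotone variance-reduced value iteration was developed by Sidford et al. (2018), and truncated updates by Jin et al. (2024). Nested variance reduction also appears in optimization (Zhou et al., 2018). Our second-moment identity (9) is the one-step form of the total-variance argument (Azar et al., 2013; Anonymous, 2026, Appendix C). Correcting each sample by a quadratic term is in the spirit of Catoni (2012). For model-based learning with nonadaptive sampling, Zurek & Chen (2026a) determine the sharp logarithmic factor.

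**Potential methods.** Potential-based shaping is classical (Ng et al., 1999), and Anonymous (2026) also use it to obtain nonnegative costs. Moving the potentials of the states on one side of a threshold comes from the pumping and lifting algorithms for mean-payoff games (Boros et al., 2010; Brim et al., 2011). Searching over the threshold is standard in that literature.

## 2 Preliminaries

Let $(\mathcal S,\mathcal A,P,r)$ be a finite MDP with $S$ states, $A$ actions and mean rewards $r(s,a)\in[0,1]$.

**Average reward.** A policy $\pi:\mathcal S\to\mathcal A$ has transition matrix $P_\pi$, reward vector $r_\pi$ and gain $\rho^\pi=\lim_{T\to\infty}T^{-1}\sum_{t<T}P_\pi^tr_\pi$. We assume weak communication. The optimal gain $\rho^\star$ is then the same at all states, and some $h^\star\in\mathbb R^S$ satisfies

$$\rho^\star+h^\star(s)=\max_a\{r(s,a)+P_{s,a}h^\star\}\qquad\text{for all }s\tag{1}$$

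(Puterman, 1994, Chapters 8–9). Fix such an $h^\star$ and put $H=\max\{1,\mathrm{sp}(h^\star)\}$, where $\mathrm{sp}(v)=\max v-\min v$.

**Generative model and objective.** Neither $P$, $r$ nor $H$ is known. A query at $(s,a)$ returns a fresh reward in $[0,1]$ with mean $r(s,a)$ and a next state with law $P_{s,a}$. Given $\epsilon,\delta\in(0,1)$, we seek a stationary deterministic policy whose gain is at least $\rho^\star-\epsilon$ at every state, with probability at least $1-\delta$.

**Notation.** A *table* is a real function on $\mathcal S\times\mathcal A$. Inequalities, squares and binary maxima act entrywise, and $\log$ is the natural logarithm. For $v\in\mathbb R^S$, define the table

$$\Delta v(s,a)=v(s)-P_{s,a}v .$$

Thus (1) reads $\max_a(r-\Delta h^\star)(s,a)=\rho^\star$. The map $\Delta$ is linear. Since an average never exceeds a maximum,

$$u-v\text{ attains its maximum at }s\quad\Longrightarrow\quad\Delta u(s,a)\ge\Delta v(s,a)\text{ for all }a.\tag{2}$$

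## 3 The Algorithm

Algorithm 1 runs one trial for each guess $G=1,2,4,\dots$ of $H$. A trial finds a candidate policy by bisection on the gain. It then makes one more test to confirm that no policy is much better.

Let $\tau$ be the largest number of the form $2^{-k}$, $k\in\mathbb N$, that is at most $\epsilon/12$. The trial at scale $G$ uses

$$J=\log_2\frac{2G}{\tau},\qquad\theta=\frac{\tau}{4J},\qquad\lambda=1-\theta,\qquad\ell=\Big\lceil\log\frac{2SA\cdot8^J}{\delta}\Big\rceil.\tag{3}$$

> **Algorithm 1** Bisection with unknown span
>
> For $G=1,2,4,\dots$, with the parameters (3):
>
> 1. For each $(s,a)$, let $\widehat r(s,a)$ be the mean of $2\ell/\tau^2$ fresh rewards, each rounded to a nearest multiple of $\tau$.
> 2. Set $L\leftarrow0$ and $U\leftarrow1$, and let $\widehat\pi$ be any policy.
> 3. While $U-L>\tau$:
>    - Set $\rho\leftarrow(L+U)/2$ and $(f,w,\pi)\leftarrow\mathrm{Lift}(2+\rho-\widehat r,\,J)$.
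>    - If $\min f>0$, set $L\leftarrow\rho$ and $\widehat\pi\leftarrow\pi$. Otherwise set $U\leftarrow\rho$.
> 4. Set $\rho\leftarrow L+7\tau$ and $(f,w,\pi)\leftarrow\mathrm{Lift}(2+\rho-\widehat r,\,J)$.
> 5. If $\max f<2G$, return $\widehat\pi$.

The cost table $2+\rho-\widehat r$ has entries at least $1$. Up to the error in $\widehat r$, a policy has gain above $\rho$ exactly when its average cost is below $2$.

### 3.1 Cost shaping from samples

The subroutine $\mathrm{Shape}(c,f,B)$ takes a table $c$ and a vector $f\in[0,B]^S$, and estimates $c+\Delta f$ from below. At each $(s,a)$ it draws $n=16B\ell/\theta^2$ fresh next states $Y_1,\dots,Y_n$. With $X_i=f(s)-f(Y_i)$, it returns

$$c'(s,a)=\max\Big\{1,\ c(s,a)+\frac1n\sum_{i=1}^n\Big(X_i-\frac{\theta X_i^2}{4B}\Big)-\frac\theta2\Big\},\qquad g=\lambda f+\frac{\theta f^2}{2B}.\tag{4}$$

Each sample is added to a running sum and discarded. In every call $B/\tau$ is an integer, so $n$ is an integer. Because $0\le f\le B$,

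$$\lambda f\le g\le f.\tag{5}$$

### 3.2 Recursive lifting

The call $\mathrm{Lift}(c,j)$ returns two potentials and a policy. The potential $f\in[0,2^j\tau]^S$ shows that all actions are expensive, except at states where $f$ reaches its ceiling. The potential $w\ge f$ shows that the action chosen by $\pi$ is cheap, except at states where $w=0$.

> **Algorithm 2** $\mathrm{Lift}(c,j)$
>
> If $j=0$, choose $\pi(s)\in\arg\min_ac(s,a)$. Set $f(s)=\tau$ if $c(s,\pi(s))<2+\tau$, and $f(s)=0$ otherwise. Return $(f,f,\pi)$.
>
> If $j\ge1$:
>
> 1. $(f_1,w_1,\pi_1)\leftarrow\mathrm{Lift}(c,\,j-1)$.
> 2. $(c',g)\leftarrow\mathrm{Shape}(c,\,f_1,\,2^{j-1}\tau)$.
> 3. $(f_2,w_2,\pi_2)\leftarrow\mathrm{Lift}(c',\,j-1)$.
> 4. Set $f\leftarrow f_1+f_2$ and $w\leftarrow\lambda^{-1}\max\{w_1,\ g+w_2\}$.
> 5. Set $\pi(s)\leftarrow\pi_1(s)$ if $w_1(s)\ge g(s)+w_2(s)$, and $\pi(s)\leftarrow\pi_2(s)$ otherwise.
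> 6. Return $(f,w,\pi)$.

Whatever the samples are, every table passed to Lift is at least $1$, and a call at level $j$ returns $f\in[0,2^j\tau]^S$. All calls to Shape are therefore well defined.

## 4 Sample Complexity Analysis

**Theorem 4.1.** *For every finite weakly communicating MDP and all $\epsilon,\delta\in(0,1)$, Algorithm 1 terminates almost surely. With probability at least $1-\delta$, it stops at a scale $G<2H$, and its stationary deterministic output satisfies $\rho^{\widehat\pi}(s)\ge\rho^\star-\epsilon$ for all $s$. On the same event it uses*

$$O\Big(\frac{SAH}{\epsilon^2}\,\log^4\frac{2H}{\epsilon}\,\log\frac{2SAH}{\epsilon\delta}\Big)$$

*samples and stores $O(SA\log(2H/\epsilon))$ numbers, which occupy $\widetilde O(SA)$ bits.*

We derive the theorem from three lemmas, proved in Appendices A–C.

### 4.1 Guarantees within a trial

The first lemma contains all of the analysis of transition samples.

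**Lemma 4.2 (Shaping).** *Let $f\in[0,B]^S$, $c\ge1$ and $c+\Delta f\ge1$. With probability at least $1-2SAe^{-\ell}$, the output of $\mathrm{Shape}(c,f,B)$ satisfies*

$$\lambda c+\Delta g\ \le\ c'\ \le\ c+\Delta f.\tag{6}$$

Call a trial *good* if $\|\widehat r-r\|_\infty\le\tau$ and (6) holds in every call to Shape whose input meets the hypotheses of Lemma 4.2. The next two lemmas are deterministic.

**Lemma 4.3 (Lifting).** *In a good trial, the output of every call $\mathrm{Lift}(c,j)$ satisfies:*

- **(P1)** *$f\le w$.*
- **(P2)** *If $f(s)<2^j\tau$, then $(c+\Delta f)(s,a)\ge2$ for all $a$.*
- **(P3)** *If $w(s)>0$, then $(c+\Delta w)(s,\pi(s))\le\lambda^{-j}(2+2\tau)$.*

**Lemma 4.4 (Threshold test).** *In a good trial, the output of each call $\mathrm{Lift}(2+\rho-\widehat r,J)$ satisfies:*

- **(i)** *If $\min f>0$, then $\rho^\pi\ge\rho-4\tau$ at every state.*
- **(ii)** *If $\rho^\star>\rho+\tau$, then $\max f=2G$ and $\min f\ge2G-H$.*
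- **(iii)** *If $\rho^\star<\rho-4\tau$, then $\max f\le H$.*

### 4.2 A good trial with $G\ge H$ stops

The bisection maintains $\rho^\star\le U+\tau$. This holds initially because $\rho^\star\le1$. Whenever $U$ is set to $\rho$, we have $\min f=0<2G-H$, so (ii) forces $\rho^\star\le\rho+\tau$.

At the end of the bisection $U=L+\tau$, and hence $\rho^\star\le L+2\tau$. The last test uses $\rho=L+7\tau>\rho^\star+4\tau$. By (iii), $\max f\le H<2G$, so the trial returns.

### 4.3 A return from a good trial is valid at any scale

The bisection maintains $\rho^{\widehat\pi}\ge L-4\tau$ at every state. This holds initially because rewards are nonnegative, and (i) preserves it.

If the trial returns, then $\max f<2G$ in the test at $\rho=L+7\tau$, so (ii) forces $\rho^\star\le L+8\tau$. Therefore

$$\rho^\star-\rho^{\widehat\pi}(s)\le12\tau\le\epsilon\qquad\text{for all }s.$$

### 4.4 Probability, samples and space

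**Probability.** A trial makes $\log_2(1/\tau)+1\le J$ top-level calls to Lift, each containing $2^J-1$ calls to Shape. The input of each call to Shape is fixed before its samples are drawn, so Lemma 4.2 applies conditionally on the past.

Rounding moves a mean reward by at most $\tau/2$. By Hoeffding's inequality, the mean of $2\ell/\tau^2$ independent variables in $[0,1]$ deviates from its expectation by more than $\tau/2$ with probability at most $2e^{-\ell}$. Thus, conditionally on being reached, a trial fails to be good with probability at most

$$\big(J(2^J-1)+1\big)\cdot2SAe^{-\ell}\le4^J\cdot\delta\,8^{-J}=\delta\,2^{-J}.$$

Different trials have different positive integers $J$. Hence all reached trials are good with probability at least $1-\delta$. On that event the output is $\epsilon$-optimal, and the algorithm stops no later than the first scale $G\ge H$, which is below $2H$.

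Every trial is finite, and each trial with $G\ge H$ returns with conditional probability at least $1/2$. So the algorithm terminates almost surely.

**Samples.** For each $0\le k<J$, a top-level call invokes Shape $2^{J-1-k}$ times with $B=2^k\tau$. These values of $B$ sum to $G$ for each $k$, so the call draws $16SAGJ\ell/\theta^2$ samples. A whole trial draws at most

$$\frac{16SAGJ^2\ell}{\theta^2}+\frac{2SA\ell}{\tau^2}\le\frac{258\,SAGJ^4\ell}{\tau^2}.$$

The scales $G<2H$ sum to less than $4H$. At these scales $J=O(\log(2H/\epsilon))$ and $\ell=O(\log(2SAH/(\epsilon\delta)))$. Since $\tau>\epsilon/24$, the sample bound follows.

**Space.** At most $J+1$ calls to Lift are active at once, and each holds $O(SA)$ numbers. Appendix D shows that each number can be stored exactly in polylogarithmically many bits. This proves Theorem 4.1. $\square$

## 5 Discussion

The linear dependence on $H$ comes from the recurrence $T(2B)=2T(B)+\widetilde O(SAB/\epsilon^2)$ for the number of samples needed at range $B$. The number of arithmetic operations is of the same order as the number of samples. Weak communication enters only through (1).

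We have not optimized logarithmic factors. It would be interesting to remove the recursion depth from the space bound, or to match the logarithmic factor of Zurek & Chen (2026a) in small space.

## A Proof of Lemma 4.2

Fix $(s,a)$ and evaluate all tables at this pair. Put

$$\eta=\frac{\theta}{8B},\qquad X=f(s)-f(Y)\ \text{ with }Y\sim P_{s,a},\qquad Z=X-2\eta X^2 .$$

The average in (4) is the mean $\bar Z$ of $n$ independent copies of $Z$.

**Concentration.** Since $|X|\le B$ and $\theta\le1$, we have $|Z|\le\frac54|X|$. Hence $Z^2\le2X^2$ and $|\eta Z|\le1$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives

$$\mathbb Ee^{\pm\eta Z}\le\exp\big(\pm\eta\,\mathbb EZ+2\eta^2\,\mathbb EX^2\big).$$

Apply Markov's inequality to $e^{\pm\eta n\bar Z}$. With probability at least $1-2e^{-\ell}$,

$$|\bar Z-\mathbb EZ|\le2\eta\,\mathbb EX^2+\frac{\ell}{\eta n}=2\eta\,\mathbb EX^2+\frac\theta2.\tag{7}$$

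As $\mathbb EZ=\Delta f-2\eta\,\mathbb EX^2$, this is the same as

$$c+\Delta f-\theta\Big(1+\frac{\mathbb EX^2}{2B}\Big)\ \le\ c+\bar Z-\frac\theta2\ \le\ c+\Delta f.\tag{8}$$

Now $c'$ is the maximum of $1$ and the middle term. Since $c+\Delta f\ge1$, we obtain $c'\le c+\Delta f$.

**The second moment.** By hypothesis, $c+\Delta f-1$ is nonnegative and is at least $\Delta f$. Expanding the square and using $0\le f(s)\le B$ gives

$$\mathbb EX^2=2f(s)\,\Delta f-\Delta(f^2)\le2B\,(c+\Delta f-1)-\Delta(f^2).\tag{9}$$

Substituting (9) into the left side of (8),

$$c'\ge(1-\theta)(c+\Delta f)+\frac{\theta}{2B}\Delta(f^2)=\lambda c+\Delta g.$$

A union bound over the $SA$ pairs finishes the proof. $\square$

## B Proof of Lemma 4.3

We use induction on $j$. For $j=0$ we have $w=f$ and $|\Delta f|\le\tau$. If $f(s)=0$, then $c(s,a)\ge2+\tau$ for all $a$, which gives (P2). If $f(s)=\tau$, then $c(s,\pi(s))<2+\tau$, which gives (P3).

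Let $j\ge1$ and $B=2^{j-1}\tau$, and assume (P1)–(P3) for both recursive calls. At states with $f_1(s)<B$, (P2) gives $c+\Delta f_1\ge2$. At states with $f_1(s)=B$, (2) gives $\Delta f_1\ge0$, so $c+\Delta f_1\ge c\ge1$. The input of Shape therefore meets the hypotheses of Lemma 4.2. Since the trial is good,

$$\lambda c+\Delta g\le c'\le c+\Delta f_1.\tag{10}$$

**(P1).** By (5) and $w_2\ge f_2\ge0$, we have $w\ge\lambda^{-1}(g+w_2)\ge f_1+f_2=f$.

**(P2).** Suppose $f(s)<2B$, and evaluate tables at $(s,a)$ for any $a$.

- If $f_2(s)<B$, then (10) and the second call give $c+\Delta f\ge c'+\Delta f_2\ge2$.
- If $f_2(s)=B$, then $f_1(s)<B$, and $\Delta f_2\ge0$ by (2). The first call gives $c+\Delta f\ge c+\Delta f_1\ge2$.

**(P3).** Suppose $w(s)>0$, and evaluate tables at $(s,\pi(s))$. Put $u=\lambda w=\max\{w_1,g+w_2\}$ and $M=\lambda^{-(j-1)}(2+2\tau)$. We must show that $\lambda c+\Delta u\le M$.

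- If $w_1(s)\ge g(s)+w_2(s)$, then $\pi(s)=\pi_1(s)$ and $w_1(s)=u(s)>0$. As $w_1\le u$ with equality at $s$, (2) gives $\Delta u\le\Delta w_1$. By the first call,
$$\lambda c+\Delta u\le c+\Delta w_1\le M.$$
- Otherwise $\pi(s)=\pi_2(s)$. Moreover $w_2(s)>w_1(s)-g(s)\ge0$, because $g\le f_1\le w_1$. As $g+w_2\le u$ with equality at $s$, (2) gives $\Delta u\le\Delta g+\Delta w_2$. By (10) and the second call,
$$\lambda c+\Delta u\le c'+\Delta w_2\le M.\qquad\square$$

## C Proof of Lemma 4.4

We have $\lambda^J\ge1-J\theta=1-\tau/4$ and $\tau\le1/12$, so $\lambda^{-J}(2+2\tau)\le2+3\tau$. Insert $c=2+\rho-\widehat r$ and $2^J\tau=2G$ into (P2) and (P3). Since $\|\widehat r-r\|_\infty\le\tau$,

$$f(s)<2G\quad\Longrightarrow\quad\max_a(r-\Delta f)(s,a)\le\rho+\tau,\tag{11}$$

$$w(s)>0\quad\Longrightarrow\quad(r-\Delta w)(s,\pi(s))\ge\rho-4\tau.\tag{12}$$

**(i).** Here $w\ge f>0$, so (12) gives $r_\pi+P_\pi w-w\ge\rho-4\tau$ at every state. Apply $T^{-1}\sum_{t<T}P_\pi^t$. The terms in $w$ telescope to $(P_\pi^Tw-w)/T$, which tends to $0$. Hence $\rho^\pi\ge\rho-4\tau$.

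**(ii).** Let $s$ maximize $h^\star-f$. By (2) and (1), $\max_a(r-\Delta f)(s,a)\ge\rho^\star>\rho+\tau$. So (11) forces $f(s)=2G$. For every state $x$, the choice of $s$ gives

$$f(x)\ge f(s)+h^\star(x)-h^\star(s)\ge2G-H.$$

**(iii).** Let $s$ maximize $w-h^\star$. By (2) and (1), $(r-\Delta w)(s,\pi(s))\le\rho^\star<\rho-4\tau$. So (12) forces $w(s)=0$. For every state $x$, the choice of $s$ gives

$$f(x)\le w(x)\le h^\star(x)-h^\star(s)\le H.\qquad\square$$

## D Bit Lengths

The numbers $1/\tau$ and $m=1/\theta$ are integers, and all entries of every $f$ are multiples of $\tau$. Every batch size divides $N=2^{J+8}J^2\ell/\tau^2$. Every rounded reward and every summand in (4) is a multiple of $\theta\tau/2^{J+2}$. It follows that all table entries, and all entries of $g$, are multiples of $\xi=\theta\tau/(2^{J+2}N)$.

Since $\lambda^{-1}=m/(m-1)$, induction shows that the entries of $w$ at level $j$ are multiples of $\xi/(m-1)^j$ and are at most $\lambda^{-j}2^j\tau\le4G$. A top-level table is at most $4$, and Shape increases an entry by at most $B$, so every table is at most $4+2G$. Running sums are at most $2GN$ in absolute value.

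Finally, $\log G$ and $\log m$ are $O(J)$, while $\log N$ and $\log(1/\xi)$ are $O(J+\log\ell)$. Each stored number therefore has an exact representation with $O(J^2+\log\ell)$ bits.
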